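# On the asymptotic risk of partial least squares: an exact formula for every design and a sharp comparison with ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare partial least squares (PLS) with optimally tuned ridge regression as estimators of the mean vector, when the regression coefficients are independent and centered with a common variance. The number of PLS components is chosen from the data by a rule that uses the optimal ridge penalty. For normal coefficients and errors, the mean square error (MSE) of PLS is at most twice that of ridge regression for every design and sample size, and the factor 2 is best possible. When the effective dimension diverges, we find the exact first-order MSE, assuming bounded fourth moments and nothing else about the design. It is the abscissa at which a convex polygon built from the eigenvalues of $X^TX$ reaches height 2. In the normal case no choice of the number of components does better to first order. We characterize the designs on which the two MSEs are equivalent, evaluate the formula under eigenvalue decay, and treat Gaussian random designs of effective dimension $o(n)$.

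**Keywords** Conjugate gradients · Eigenvalue decay · Krein strings · Multicollinearity · Partial least squares · Ridge regression

## 1 Introduction

Consider the model $Y=X\beta+\varepsilon$ with an $n\times p$ design $X$, and the problem of estimating $\mu=X\beta$ under squared error. Put $D=n^{-1}X^TX$. Two standard methods for collinear predictors are ridge regression,
$$\hat\beta(\tau)=(D+\tau I)^{-1}n^{-1}X^TY,\qquad \hat\mu(\tau)=X\hat\beta(\tau),$$
and partial least squares. The PLS estimate $\hat\beta_k$ with $k$ components minimizes $\|Y-Xb\|$ over
$$b\in\operatorname{span}\{X^TY,\ DX^TY,\ \dots,\ D^{k-1}X^TY\}.$$
It is also the $k$th conjugate gradient iterate for the normal equations [9, 10]. We write $\hat\mu_k=X\hat\beta_k$ and $\hat\mu_0=0$.

Balasubramanian, Burman and Paul [2] observe that both methods may work well under multicollinearity. They make this precise for ridge regression, by finding its optimal MSE when the coefficients are i.i.d. and the eigenvalues of $D$ decay algebraically or exponentially. The same question for PLS is harder. Its shrinkage factors depend on $Y$ and need not lie in $[0,1]$, and the relevant number of components may grow with $n$. We answer the question without assuming a decay law.

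### 1.1 Related works

In the simulations of Frank and Friedman [8], ridge regression was generally best, with PLS and principal components regression not far behind. Comparisons with ridge regression valid for every design were later proved for principal components [6] and gradient flow [1]. Precise risk formulas exist for ridge regression [7] and for analytic spectral filters [4]. These methods are all linear in $Y$.

Rates of convergence for PLS and conjugate gradients appear in [3, 5, 9, 12], and in [19] for the noiseless problem. Lu, Goodhill and Hu [17] approach the risk of the optimal spectral filter by changing the criterion minimized over the Krylov space.

The closest work is that of Hucker, Reiß and Stark [13], which builds on [12]. For fixed $\beta$, they bound the risk of linearly interpolated conjugate gradient iterates by a spectrum-dependent multiple of the ridge risk. Averaging one of their bounds over isotropic $\beta$ gives a design-free constant, larger than 2. Their inequalities determine neither the best constant nor the risk itself.

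Our tools are classical. The link between conjugate gradients, orthogonal polynomials and continued fractions goes back to [11]. Formula (8) below is an instance of Christoffel's formula [18]. We also use Krein's theory of strings and Kasahara's continuity theorem [14, 16].

### 1.2 Our contributions

We first compute the distance from each PLS fit to each ridge fit, for arbitrary $X$ and $Y$ (Theorem 1). This identity gives the factor 2 (Theorem 2) and our main result, an exact asymptotic MSE for every sequence of designs with diverging effective dimension (Theorem 3). Theorem 4 identifies the best and worst designs for PLS, and shows that interpolating between fits does not improve the factor 2. Theorems 5 and 6 apply the formula to the settings of [2].

As in [2], risks are averaged over $\beta$. The number of components is allowed to depend on $Y$. Optimality among all choices of this number is proved in the normal case only.

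## 2 Main results

**Notation** We write $a_n\approx b_n$ if $a_n/b_n\to1$, and $a_n\overset P\approx b_n$ if this holds in probability. Let $\lambda_j$ be the positive eigenvalues of $D$, with orthonormal eigenvectors $e_j$. Coordinates of vectors in $\mathbb R^n$ are taken along the orthonormal vectors $\tilde e_j=(n\lambda_j)^{-1/2}Xe_j$. In particular, $y_j=\tilde e_j^{\,T}Y$. For a penalty $\tau>0$, put $s_j=\lambda_j/\tau$.

### 2.1 Assumptions

In this section $X\neq0$ is nonrandom.

- **Condition 1.** The coordinates of $\beta$ and $\varepsilon$ are all independent and centered, with variances $\sigma_\beta^2>0$ and $\sigma^2>0$. The fourth moments of $\beta_i/\sigma_\beta$ and $\varepsilon_i/\sigma$ are at most a fixed constant $K$.
- **Condition 1a.** Condition 1 holds, and $\beta$ and $\varepsilon$ are normal.

The ridge MSE is $\sum_j(\sigma^2\lambda_j^2+n\tau^2\sigma_\beta^2\lambda_j)/(\lambda_j+\tau)^2$. Every term is minimized at $\tau_*=\sigma^2/(n\sigma_\beta^2)$, so the optimal ridge MSE is
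$$L_R=\sigma^2d,\qquad d=\operatorname{tr}[D(D+\tau_*I)^{-1}].$$
We call $d$ the effective dimension.

- **Condition 2.** $d\to\infty$.

No relation between $p$ and $n$ is required, and $X$, $\sigma$ and $\sigma_\beta$ may vary with $n$.

### 2.2 The distance between PLS and ridge regression

Let $w$ be a measure consisting of $N$ atoms in $(0,\infty)$. For $0\le k\le N$, let $A_k$ minimize $\int A^2dw$ among polynomials of degree at most $k$ with $A(0)=1$. Define
$$x_k=\int(1-A_k)\,dw,\qquad \varphi_k=A_k(-1).$$
By Lemma 1 below, the points $(x_k,\varphi_k)$ are the vertices of an increasing convex polygon starting at $(0,1)$. Continue it by a vertical ray from the last vertex, and let
$$T(w)=\text{the abscissa at which the polygon reaches height }2.$$
The reciprocal slopes of its sides are $v_k=(x_{k+1}-x_k)/(\varphi_{k+1}-\varphi_k)$ for $k<N$, and $v_N=0$. The line containing the $k$th side reaches height 2 at
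$$T_k(w)=x_k+(2-\varphi_k)v_k .$$

**Theorem 1 (Exact identity)** Let $X$, $Y$ and $\tau>0$ be arbitrary, and form the polygon of
$$\hat w=\sum_j\frac{y_j^2}{1+s_j}\,\delta_{s_j}.$$
Then $\hat\mu_k=\hat\mu_N$ for $k\ge N$, and for $0\le k\le N$,
$$\|\hat\mu_k-\hat\mu(\tau)\|^2=T_k(\hat w)-n\tau\|\hat\beta(\tau)\|^2. \tag{1}$$
This distance is nonincreasing up to $\hat k(\tau)=\max\{k:\varphi_k\le2\}$ and increasing from there to $N$. At $\hat k=\hat k(\tau)$ we have $T_{\hat k}(\hat w)=T(\hat w)$ and
$$\|\hat\mu_{\hat k}-\hat\mu(\tau)\|^2\le n\tau\|\hat\beta(\tau)\|^2,\qquad \|\hat\beta_{\hat k}-\hat\beta(\tau)\|\le\|\hat\beta(\tau)\|. \tag{2}$$

Thus $\hat k(\tau)$ is found by adding components until the fit starts to move away from the ridge fit.

### 2.3 The risk of PLS

From now on $\tau=\tau_*$ and $\hat k=\hat k(\tau_*)$. Without normality we use a slightly modified rule. Let $M=1+\frac14\log(1+d)$, and let $P$ be the projection on the span of the $\tilde e_j$ with $s_j>M$. Let $\tilde k$ be the smallest minimizer, over $k\le\hat k$, of
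$$\|\hat\mu_k-\hat\mu(\tau_*)\|^2+\|P(\hat\mu_k-\hat\mu(\tau_*))\|^2 .$$

**Theorem 2 (The factor two)** The following hold for every $n$, $p$ and $X$.

(a) Under Condition 1a, $\hat k$ has the smallest MSE among all rules that choose $k$ from the data. Moreover,
$$E\|\hat\mu_{\hat k}-\mu\|^2\le2L_R,\qquad E\|\hat\mu_{\hat k}-\mu\|^2\le E\min_k\|\hat\mu_k-\mu\|^2+8\sigma^2\sqrt d .$$

(b) Under Condition 1, if $d\ge2$, then
$$E\|\hat\mu_{\tilde k}-\mu\|^2\le[2+C(\log d)^{-1/10}]\,L_R,$$
where $C$ depends only on $K$.

To state the exact MSE, define
$$L_P=\sigma^2\,T(w_0),\qquad w_0=\sum_j\delta_{s_j}.$$
Explicitly, let $Q_k$ minimize $\operatorname{tr}[Q(D)^2]$ among polynomials of degree at most $k$ with $Q(0)=1$. Then $L_P$ is the abscissa at which the polygon with vertices
$$\big(\sigma^2\operatorname{tr}[I-Q_k(D)],\ Q_k(-\tau_*)\big),\qquad 0\le k\le N,$$
reaches height 2.

**Theorem 3 (Exact risk)** Consider any sequence of designs satisfying Condition 2.

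(a) Under Condition 1, $\|\hat\mu_{\tilde k}-\mu\|^2/L_P\to1$ in $L^1$. In particular, $E\|\hat\mu_{\tilde k}-\mu\|^2\approx L_P$.

(b) Under Condition 1a, both $\|\hat\mu_{\hat k}-\mu\|^2/L_P$ and $\min_k\|\hat\mu_k-\mu\|^2/L_P$ tend to 1 in $L^1$. If $\hat\tau$ is an estimator with $\hat\tau\overset P\approx\tau_*$, then $\|\hat\mu_{\hat k(\hat\tau)}-\mu\|^2\overset P\approx L_P$.

Since the sequence is arbitrary, the $L^1$ approximations are uniform over all designs with large $d$. Repeated eigenvalues, spectral gaps and unbounded spectra are all allowed.

**Theorem 4 (Best and worst designs)** Always $L_R\le L_P\le2L_R$. Along any sequence of designs:

(a) $L_P\approx L_R$ if and only if $\#\{j:\tau_*/B\le\lambda_j\le B\tau_*\}=o(d)$ for every $B>1$.

(b) $L_P\approx2L_R$ if and only if $\sum_{j:\,|s_j-1|>\delta}s_j/(1+s_j)=o(d)$ for every $\delta>0$.

Furthermore:

(c) Under Condition 1a, there is a sequence of designs on which every estimator with values on the polygonal path through $\hat\mu_0,\hat\mu_1,\dots$ has MSE at least $(2-o(1))L_R$.

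Part (b) applies to $D=I$ and $\tau_*=1$. With Theorem 3(b), this shows that the constant in Theorem 2 is sharp.

### 2.4 Decay of eigenvalues of $D$

The assumptions of [2] keep $\tau_*$ between two positive constants. Let $q$ be a fixed positive function with a limit $q(\infty)\in(0,\infty)$. Let $p(\alpha)\approx(\alpha-1)p$, $p/\log p$ or $(1-\alpha)p^\alpha$ according as $\alpha>1$, $\alpha=1$ or $0<\alpha<1$.

**Theorem 5** Suppose that $p\to\infty$ and that $\tau_*$ stays between two positive constants. Condition 2 holds in each of the following cases.

(a) Let $\lambda_j=p(\alpha)j^{-\alpha}q(j)$ with $\alpha>1$, and put $a=1/\alpha$. Let $t_\alpha>0$ solve $F(t)=2$, where
$$F(t)=\sum_{i\ge0}\frac{\Gamma(1-a)\,t^i}{i!\,\Gamma(i+1-a)}.$$
Then
$$L_P\approx\sigma^2\,\Gamma(1-a)^2\left(\frac{t_\alpha\,p(\alpha)q(\infty)}{\tau_*}\right)^{a},\qquad \frac{L_P}{L_R}\to\frac{\Gamma(1-a)}{\Gamma(1+a)}\,t_\alpha^{\,a}.$$

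(b) For the same decay law with $\alpha=1$, and for $\lambda_j=p\,e^{-\alpha j}q(j)$ with $\alpha>0$, we have $L_P\approx L_R$.

(c) For algebraic decay with $0<\alpha<1$, the ratio $L_P/L_R$ is eventually bounded away from both 1 and 2.

For $\alpha=2$ we have $F(t)=\cosh(2\sqrt t)$, and the limiting ratio is $\log(2+\sqrt3)=1.3169\ldots$

## 3 Random design case

The results above apply conditionally on any design that is independent of $(\beta,\varepsilon)$. If the effective dimension is small compared with $n$, then $D$ can be replaced by its expectation, and the formula also gives an out-of-sample error.

Let $X=ZD_0^{1/2}$, where $Z$ has i.i.d. $N(0,1)$ entries and is independent of $(\beta,\varepsilon)$. Let $d_0$ and $L_{P,0}$ denote $d$ and $L_P$ computed from $D_0$.

**Theorem 6** Suppose that $d_0\to\infty$ and $d_0/n\to0$. Under Condition 1,
$$E[\|\hat\mu_{\tilde k}-\mu\|^2\mid X]\overset P\approx L_{P,0}.$$
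Under Condition 1a, the same holds for $E[\|\hat\mu_{\hat k}-\mu\|^2\mid X]$ and $E[\min_k\|\hat\mu_k-\mu\|^2\mid X]$, and also
$$n\,E[(\hat\beta_{\hat k}-\beta)^TD_0(\hat\beta_{\hat k}-\beta)\mid X]\overset P\approx L_{P,0}.$$

When $p/n$ is bounded, this covers every $D_0$ of the kind in Theorem 5(a) or (b).

## 4 Proofs

### 4.1 Auxiliary technical results

For $w$ as in Section 2.2, let $W$ be its total mass and put
$$d\nu=s\,dw,\qquad h_w(z)=\int\frac{d\nu(s)}{s+z}\quad(z>0).$$
For $k<N$, put $m_k=(\int A_k^2\,d\nu)^{-1}$ and $G_k=\sum_{i\le k}m_iA_i$.

**Lemma 1**

(a) The $A_k$ are orthogonal in $L^2(\nu)$, $A_k$ has $k$ positive zeros, and $A_N$ vanishes on the atoms. For polynomials $Q$ of degree at most $k$,
$$\int A_kQ\,dw=Q(0)(W-x_k),\qquad \int G_kQ\,d\nu=Q(0), \tag{3}$$
where $k<N$ in the second formula.

(b) We have $0=x_0<\dots<x_N=W$ and
$$A_k-A_{k+1}=(x_{k+1}-x_k)\,sG_k. \tag{4}$$
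In particular, $1/v_k=G_k(-1)=\sum_{i\le k}m_i\varphi_i$ is positive and increasing for $k<N$.

(c) If $\varphi(\cdot,z)$ is the linear interpolant of the points $(x_k,A_k(-z))$, then $h_w(z)=\int_0^W\varphi(x,z)^{-2}dx$.

A *string* is a nondecreasing right-continuous function $m:[0,\infty)\to[0,\infty]$ that is neither identically 0 nor identically $\infty$. We set $m(0-)=0$. Its length is $\ell=\sup\{x:m(x)<\infty\}$. Define $\varphi$ and the *characteristic function* $h$ by
$$\varphi(x,z)=1+z\int_{[0,x]}(x-y)\varphi(y,z)\,dm(y)\quad(x<\ell),\qquad h(z)=\int_0^\ell\frac{dx}{\varphi(x,z)^2}. \tag{5}$$

**Theorem A (Krein; Kasahara [14]; see [16])** The map $m\mapsto h$ is a bijection from strings onto the nonzero functions
$$c+\int_{[0,\infty)}\frac{d\nu(s)}{s+z},\qquad 0\le c<\infty,\quad \nu\ge0,\quad\int\frac{d\nu(s)}{1+s}<\infty .$$
Moreover, $h_n(z)\to h(z)$ for all $z>0$ if and only if $m_n\to m$ at all continuity points of $m$.

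Let $\mathcal P$ be the set of probability measures on $[0,\infty]$, which is compact under weak convergence. For $\pi\in\mathcal P$ put
$$H_\pi(z)=\int\frac{1+s}{s+z}\,d\pi(s),$$
the integrand being 1 at $s=\infty$. By Theorem A, $H_\pi$ is the characteristic function of a unique string. For that string let $\varphi_\pi(x)=\varphi(x,1)$ if $x<\ell$, and $\varphi_\pi(x)=\infty$ otherwise. Define
$$\kappa(\pi)=\inf\{x:\varphi_\pi(x)\ge2\}.$$
Finally, for $w\ne0$ define $\pi_w\in\mathcal P$ by $d\pi_w=s(1+s)^{-1}dw/h_w(1)$. Thus $H_{\pi_w}=h_w/h_w(1)$.

**Lemma 2**

(a) The graph of $\varphi_{\pi_w}$ is the polygon of $w$ with abscissae divided by $h_w(1)$. Hence $T(w)=h_w(1)\kappa(\pi_w)$.

(b) We have $1\le\kappa\le2$. The value 1 is attained exactly when $\pi$ is supported on $\{0,\infty\}$, and the value 2 exactly when $\pi=\delta_1$.

(c) If $\pi_n\to\pi$, then $\varphi_{\pi_n}\to\varphi_\pi$ locally uniformly on $[0,\ell)$, and $\kappa(\pi_n)\to\kappa(\pi)$.

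(d) If $\pi_n,\pi_n'$ are random and $H_{\pi_n}(z)-H_{\pi'_n}(z)\to0$ in probability for each $z>0$, then $\kappa(\pi_n)-\kappa(\pi'_n)\to0$ in probability.

The last lemma concerns the polynomials
$$f_k=\frac{1-A_k}{s}-\varphi_kV_k,\qquad\text{where } V_k=v_kG_k\ \ (k<N),\quad V_N=0 .$$

**Lemma 3** Let $\hat k=\max\{k:\varphi_k\le2\}$ and $T=T(w)$.

(a) $\int f_{\hat k}^2\,d\nu\le T$.

(b) If $k\le\hat k$ and $\rho\ge1$, then $|f_k(s)|\le4\cdot2^\rho$ for complex $s$ with $|s|\le\rho$.

(c) There is an absolute constant $C$ such that, for every $M\ge1$, some $k\le\hat k$ satisfies
$$T_k-T+\int_{(M,\infty)}f_k^2\,d\nu\le CTM^{-1/5}.$$

### 4.2 Proofs of the main results

Write $\Delta_k=\|\hat\mu_k-\hat\mu(\tau)\|^2$, $\hat h=h_{\hat w}(1)$ and $\hat T=T(\hat w)$.

**Proof of Theorem 1** If $\hat w=0$, all the estimates vanish and the claims are trivial. Otherwise, the ridge fit has coordinates $s_jy_j/(1+s_j)$, and
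$$n\tau\|\hat\beta(\tau)\|^2=\sum_j\frac{s_jy_j^2}{(1+s_j)^2}=\hat h. \tag{6}$$
The fit $\hat\mu_k$ is the projection of $Y$ on the span of $(XX^T)^iY$, $1\le i\le k$. Its coordinates are therefore $(1-r_k(s_j))y_j$, where $r_k$ minimizes $\int r^2(1+s)\,d\hat w$ subject to $\deg r\le k$ and $r(0)=1$. Hence
$$\Delta_k=\int\Big(r_k-\frac1{1+s}\Big)^2(1+s)\,d\hat w=\int r_k^2(1+s)\,d\hat w-2\int r_k\,d\hat w+W-\hat h. \tag{7}$$
For $k\ge N$, $r_k$ vanishes on the atoms. So $\hat\mu_k=\hat\mu_N$ and $\Delta_N=W-\hat h=T_N-\hat h$.

Put $u_k=x_k-\varphi_kv_k$ and let $k<N$. Since $V_k(-1)=1$, the equation
$$(1+s)\,r=A_k+\varphi_k\,sV_k \tag{8}$$
defines a polynomial $r$ of degree at most $k$ with $r(0)=1$. By (3),
$$\int rQ\,(1+s)\,d\hat w=Q(0)(W-u_k),\qquad\deg Q\le k. \tag{9}$$
For $Q(0)=0$ these are the normal equations, so $r=r_k$. Taking $Q=r_k$ gives
$$\int r_k^2(1+s)\,d\hat w=W-u_k. \tag{10}$$
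Next take the polynomial $Q=(1+sV_k)/(1+s)$ in (9). Since $\int r_kV_k\,d\nu=v_k$ by (3), we get $\int r_k\,d\hat w=W-u_k-v_k$. Substitution in (7) yields $\Delta_k=u_k+2v_k-\hat h=T_k-\hat h$, which is (1).

Sides $k-1$ and $k$ of the polygon meet at $(x_k,\varphi_k)$, so
$$T_k-T_{k-1}=(2-\varphi_k)(v_k-v_{k-1}).$$
Since $v_k<v_{k-1}$, the monotonicity claims follow. Side $\hat k$ contains the point of height 2, so $T_{\hat k}=\hat T$. Lemma 2 gives $\hat T\le2\hat h$, and this is the first inequality in (2).

On the atoms, (8) says that $(1+s)^{-1}-r_k=sf_k/(1+s)$. This also holds for $k=N$. Consequently
$$\hat\beta_k-\hat\beta(\tau)=f_k(D/\tau)\,\hat\beta(\tau), \tag{11}$$
and
$$\Delta_k=\int\frac{sf_k^2}{1+s}\,d\nu,\qquad n\tau\|\hat\beta_k-\hat\beta(\tau)\|^2=\int\frac{f_k^2}{1+s}\,d\nu .$$
At $k=\hat k$ the sum of these two quantities is at most $\hat T$, by Lemma 3(a). The first equals $\hat T-\hat h$, so the second is at most $\hat h$. By (6), this is the second inequality in (2). ∎

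In the remaining proofs we rescale so that $\sigma=1$.

**Proof of Theorem 2** Let $\eta=\mu-\hat\mu(\tau_*)$, so that
$$\|\hat\mu_k-\mu\|^2=\Delta_k+\|\eta\|^2-2\langle\hat\mu_k-\hat\mu(\tau_*),\eta\rangle. \tag{12}$$
With $b_j=e_j^T\beta/\sigma_\beta$ and $z_j=\tilde e_j^{\,T}\varepsilon$, define
$$\xi_j=\frac{\sqrt{s_j}\,b_j+z_j}{\sqrt{1+s_j}},\qquad\zeta_j=\frac{b_j-\sqrt{s_j}\,z_j}{\sqrt{1+s_j}} .$$
Then
$$y_j=\sqrt{1+s_j}\,\xi_j,\qquad \eta_j=\sqrt{\frac{s_j}{1+s_j}}\,\zeta_j,\qquad\hat w=\sum_j\xi_j^2\delta_{s_j}.$$
The $\xi_j$ and $\zeta_j$ together are orthonormal linear forms in $\omega=(\beta/\sigma_\beta,\varepsilon)$. For symmetric $B$, expansion of the square gives $\operatorname{Var}(\omega^TB\omega)\le(K+1)\operatorname{tr}B^2$. Hence, for nonrandom $c_j$,
$$\operatorname{Var}\sum c_j\xi_j^2,\quad \operatorname{Var}\sum c_j\zeta_j^2,\quad E\Big(\sum c_j\xi_j\zeta_j\Big)^2\ \le\ (K+1)\sum c_j^2. \tag{13}$$
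In particular, $\hat h$ and $\|\eta\|^2$ both have mean $d$ and variance at most $(K+1)d$.

(a) Under normality, $\eta$ is independent of $Y$ and has covariance at most $I$. So every estimator $\hat\mu$ satisfies
$$E\|\hat\mu-\mu\|^2=d+E\|\hat\mu-\hat\mu(\tau_*)\|^2. \tag{14}$$
By Theorem 1, $\hat k$ is therefore optimal, with MSE $E\hat T\le2E\hat h=2d$.

This also proves the second inequality when $d\le16$. For $d>16$, let $\delta=d^{-1/2}$ and
$$S=\max_k\big\{2\langle\hat\mu_k-\hat\mu_{\hat k},\eta\rangle-\delta\|\hat\mu_k-\hat\mu_{\hat k}\|^2\big\}.$$
Condition on $Y$. As $S$ is convex in $\eta$, its expectation does not decrease when we add an independent centered normal vector that makes the covariance of $\eta$ equal to $I$.

The $\hat\mu_k$ are projections of $Y$ on nested spaces, so their increments are orthogonal. On each side of $\hat k$, the inner products are then a standard Brownian motion $B_t$ sampled at the times $\|\hat\mu_k-\hat\mu_{\hat k}\|^2$. Since $E\sup_{t\geq 0}(2B_t-\delta t)=2/\delta$, we obtain $ES\le4/\delta$.

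Since $\hat k$ minimizes $\Delta_k$, we have $\|\hat\mu_k-\hat\mu_{\hat k}\|^2\le4\Delta_k$. Thus (12) gives, for every $k$,
$$\|\hat\mu_k-\mu\|^2-\|\hat\mu_{\hat k}-\mu\|^2\ge(1-4\delta)\Delta_k-\Delta_{\hat k}-S\ge-4\delta\Delta_{\hat k}-S .$$
The right side has expectation at least $-4\delta d-4/\delta=-8\sqrt d$.

(b) Put $g=\hat\mu_{\tilde k}-\hat\mu(\tau_*)$. By (11), $\|P(\hat\mu_k-\hat\mu(\tau_*))\|^2\le\int_{(M,\infty)}f_k^2\,d\nu$. Lemma 3(c) and the definition of $\tilde k$ therefore give
$$(\Delta_{\tilde k}-\Delta_{\hat k})+\|Pg\|^2\le C\hat hM^{-1/5}, \tag{15}$$
where both terms on the left are nonnegative. By Cauchy–Schwarz, $E|\langle Pg,\eta\rangle|\le CdM^{-1/10}$.

For the other coordinates, write $f_{\tilde k}(s)=\sum_ia_i(s/M)^i$. The $a_i$ are random, but Lemma 3(b) with $\rho=2M$ and Cauchy's estimate give $|a_i|\le4^{M+1}2^{-i}$. By (11),
$$|\langle(I-P)g,\eta\rangle|\le4^{M+1}\sum_{i\ge0}2^{-i}\,\bigg|\sum_{j:\,s_j\le M}\Big(\frac{s_j}M\Big)^i\frac{s_j^{3/2}}{1+s_j}\,\xi_j\zeta_j\bigg| .$$
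In each inner sum the squared coefficients add up to at most $Md$. By (13), the expectation of the right side is at most $C4^M\sqrt{Md}\le Cd^{0.9}$.

Combining these bounds with (12), (15) and $\Delta_{\hat k}=\hat T-\hat h$, we get
$$E\,\big|\,\|\hat\mu_{\tilde k}-\mu\|^2-\hat T\,\big|\le Cd(\log d)^{-1/10}. \tag{16}$$
The claim follows because $E\hat T\le2d$. ∎

**Proof of Theorem 3** Fix $z>0$. The variable $h_{\hat w}(z)=\sum_j\xi_j^2s_j/(s_j+z)$ has mean $h_{w_0}(z)=O(d)$. By (13) its variance is $O(d)$. Hence $\hat h/d\to1$ and $H_{\pi_{\hat w}}(z)-H_{\pi_{w_0}}(z)\to0$ in probability.

Lemma 2(a) and (d) now give $(\hat T-L_P)/d\to0$ in probability. The convergence also holds in $L^1$, because $\hat T/d\le2\hat h/d$ is bounded in $L^2$. Since $d\le L_P\le2d$ by Lemma 2(b), part (a) follows from (16).

Under normality, let $k$ be any function of $Y$. Given $Y$, the inner product in (12) is centered with variance at most $\Delta_k$. Taking $k=\hat k$ shows that $E|\,\|\hat\mu_{\hat k}-\mu\|^2-\hat T|=O(\sqrt d)$. This proves the claim for $\hat k$, and Theorem 2(a) transfers it to the minimum over $k$.

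Finally, with $\rho=\hat\tau/\tau_*$,
$$\|\hat\mu(\hat\tau)-\hat\mu(\tau_*)\|^2=\sum_j\frac{(1-\rho)^2s_j^2y_j^2}{(s_j+\rho)^2(1+s_j)^2}\le\frac{(1-\rho)^2}{4\rho}\,\hat h=o_P(d).$$
Since $\hat k(\hat\tau)$ minimizes the distance to $\hat\mu(\hat\tau)$, the triangle inequality gives $\Delta_{\hat k(\hat\tau)}=\Delta_{\hat k}+o_P(d)$. Another application of (12) finishes the proof. ∎

**Proof of Theorem 4** We have $L_P/L_R=\kappa(\pi_{w_0})\in[1,2]$. By Lemma 2(b), (c) and compactness, this ratio tends to 1 exactly when every limit point of $\pi_{w_0}$ is supported on $\{0,\infty\}$. It tends to 2 exactly when $\pi_{w_0}\to\delta_1$. These are the conditions in (a) and (b).

For (c), consider the string with density $1/\epsilon$ on $[0,\epsilon]\cup[1,\infty)$ and no other mass. Let $h^\epsilon$ be its characteristic function, and define $\pi^\epsilon$ by $H_{\pi^\epsilon}=h^\epsilon/h^\epsilon(1)$. As $\epsilon\to0$, the string converges to the string of length 1 with a unit mass at 0, whose characteristic function is $1/(1+z)$. By Theorem A and Lemma 2, $\kappa(\pi^\epsilon)\to2$.

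Fix $\epsilon$ and write $\varphi=\varphi_{\pi^\epsilon}$. This function is $C^1$ on $[0,\infty)$ and grows exponentially. Also $\varphi'(0)=0$, and $\varphi'>0$ elsewhere. Thus $u(x)=x-\varphi(x)/\varphi'(x)$ is continuous on $(0,\infty)$ and runs from $-\infty$ to $\infty$.

The measures $\pi_{w_0}$ are dense in $\mathcal P$. Repeating all eigenvalues equally often increases $d$ without changing $\pi_{w_0}$. We may therefore choose designs with $\tau_*=1$, $d\to\infty$ and $\pi_{w_0}\to\pi^\epsilon$. As in the proof of Theorem 3, $\pi_{\hat w}\to\pi^\epsilon$ in probability. Passing to subsequences, we may assume that this convergence is almost sure.

By Lemma 2(c) and convexity, the rescaled polygons and their one-sided slopes converge to $\varphi$ and $\varphi'$, uniformly on each interval $[\delta,1/\delta]$. By (10) and orthogonality,
$$\|\hat\mu_k-\hat\mu_l\|^2=u_k-u_l\qquad(l<k),$$
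and $u_k$ is the abscissa at which the line containing side $k$ has height 0.

Let $k_-$ and $k_+$ index the sides above the abscissae $\delta\hat h$ and $\hat h/\delta$. Between these indices, consecutive fits are $o(\hat h^{1/2})$ apart, uniformly, because $u$ is continuous. If $\delta$ is small enough, then eventually all points of the path before $k_-$ or after $k_+$ are at distance at least $2\hat h^{1/2}$ from $\hat\mu_{\hat k}$. By (2), their squared distance from $\hat\mu(\tau_*)$ is at least $\hat h\ge\Delta_{\hat k}$.

The squared distance from the whole path to $\hat\mu(\tau_*)$ is therefore
$$\Delta_{\hat k}+o_P(d)=(\kappa(\pi^\epsilon)-1+o_P(1))\,d.$$
By (14) and Fatou's lemma, every estimator on the path has MSE at least $(\kappa(\pi^\epsilon)-o(1))d$. A diagonal sequence with $\epsilon\to0$ proves (c). ∎

**Proof of Theorem 5** In the algebraic case put $\theta=(p(\alpha)q(\infty)/\tau_*)^{1/\alpha}$, so that $s_j=(\theta/j)^\alpha q(j)/q(\infty)$.

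(a) Here $\theta\to\infty$ and $p/\theta\to\infty$. Dominated convergence gives
$$\frac{h_{w_0}(z)}\theta\to\int_0^\infty\frac{du}{1+zu^\alpha}=\Gamma(1+a)\Gamma(1-a)\,z^{-a}.$$
Thus $d\approx\Gamma(1+a)\Gamma(1-a)\theta$, and $\pi_{w_0}$ converges to the measure with $H(z)=z^{-a}$. The corresponding string is classical, and we verify its normalization.

Put $B=\Gamma(1-a)/\Gamma(1+a)$ and $x=Bt^a$. Since $tF''+(1-a)F'=F$, the function $\varphi(x,z)=F(zt)$ solves (5) for the string
$$m(x)=\frac{t^{1-a}}{a(1-a)B}.$$
In terms of modified Bessel functions, $F(t)=\Gamma(1-a)t^{a/2}I_{-a}(2\sqrt t)$. The characteristic function is therefore
$$aB\int_0^\infty\frac{t^{a-1}\,dt}{F(zt)^2}=z^{-a}\,\frac{2aB}{\Gamma(1-a)^2}\int_0^\infty\frac{dr}{rI_{-a}(r)^2}=z^{-a}.$$
The last step uses the Wronskian identity $(I_a/I_{-a})'=2/[\Gamma(a)\Gamma(1-a)\,rI_{-a}^2]$ and the fact that $I_a/I_{-a}$ goes from 0 to 1. The limit measure thus has $\kappa=Bt_\alpha^a$, and Lemma 2(c) proves (a).

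(b) If $\alpha=1$, then $p/\theta\to\infty$ and $d\ge c\,\theta\log(p/\theta)$ for some $c>0$. Only $O(\theta)$ of the $s_j$ exceed a given positive number. Under exponential decay, $d$ is of order $\log p$, and each compact subset of $(0,\infty)$ contains $O(1)$ of the $s_j$. In both cases Theorem 4(a) applies.

(c) Now $s_j$ is of order $(p/j)^\alpha$ uniformly in $j$, and $d$ is of order $p$. A positive fraction of the $s_j$ lie in a fixed compact subset of $(0,\infty)$, and a positive fraction exceed 2. So no limit point of $\pi_{w_0}$ is one of the extremal measures in Lemma 2(b). Continuity and compactness give the claim. ∎

**Proof of Theorem 6** For the sample covariance $\hat\Sigma$ of $n$ independent $N(0,\Sigma)$ vectors, [15] gives
$$E\|\hat\Sigma-\Sigma\|\le C\left(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n\right).$$
Apply this to the rows of $X(D_0+\tau_*I)^{-1/2}$, whose covariance has norm at most 1 and trace $d_0$. We obtain
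$$-\delta_n(D_0+\tau_*I)\preceq D-D_0\preceq\delta_n(D_0+\tau_*I),\qquad\delta_n=o_P(1). \tag{17}$$
For fixed $z>0$ it follows that
$$\operatorname{tr}[D(D+z\tau_*I)^{-1}]\overset P\approx\operatorname{tr}[D(D_0+z\tau_*I)^{-1}]\overset P\approx\operatorname{tr}[D_0(D_0+z\tau_*I)^{-1}].$$
The second step holds because the middle expression has the right side as its mean, and variance at most $2/n$ times that mean.

Hence $d\overset P\approx d_0$, and $L_P\overset P\approx L_{P,0}$ by Lemma 2(d). The in-sample statements follow from Theorem 3, which is uniform over designs.

For the last statement, let $\gamma=\hat\beta_{\hat k}-\hat\beta(\tau_*)$. Given $(X,Y)$, the vector $\beta$ has mean $\hat\beta(\tau_*)$ and covariance $n^{-1}(D+\tau_*I)^{-1}$. The quantity to be evaluated is therefore
$$\operatorname{tr}[D_0(D+\tau_*I)^{-1}]+nE[\gamma^TD_0\gamma\mid X].$$
By (17), the first term is $d+o_P(d_0)$. By (2), $nE[\gamma^T(D+\tau_*I)\gamma\mid X]\le2d$. So (17) lets us replace $D_0$ by $D$ in the second term, with error $o_P(d_0)$. By (14), the total is $E[\|\hat\mu_{\hat k}-\mu\|^2\mid X]+o_P(d_0)$. ∎

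### 4.3 Proofs of auxiliary results

**Proof of Lemma 1** (a) The normal equations for $A_k$ say that $\int A_kQ\,d\nu=0$ whenever $\deg Q<k$. So $A_k$ is the $k$th orthogonal polynomial of $\nu$, normalized at 0. Its zeros lie in the convex hull of the atoms, and for $k=N$ they are the atoms.

Writing $Q=Q(0)+s\tilde Q$ gives the first formula in (3). The second holds for $Q=A_0,\dots,A_k$, and hence in general.

(b) The polynomial $(A_k-A_{k+1})/s$ has degree $k$. By (3), its inner product in $L^2(\nu)$ with any $Q$ of degree at most $k$ is $Q(0)(x_{k+1}-x_k)$. This proves (4), and shows that $x_{k+1}\ne x_k$. Since $W-x_k=\int A_k^2\,dw$ is nonincreasing, $x_{k+1}>x_k$.

Evaluating (4) at $s=-1$ gives the formula for $1/v_k$. Each $\varphi_i$ is at least 1 because the zeros of $A_i$ are positive.

(c) The Christoffel–Darboux formula [18] gives
$$\frac{A_k(s)A_{k+1}(-z)-A_{k+1}(s)A_k(-z)}{s+z}=(x_{k+1}-x_k)\sum_{i\le k}m_iA_i(s)A_i(-z).$$
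The constant on the right is identified by setting $z=0$ and using (4). The sum has $\nu$-integral 1. Hence $J_k=A_k(-z)^{-1}\int A_k(s)(s+z)^{-1}d\nu$ satisfies
$$J_k-J_{k+1}=\frac{x_{k+1}-x_k}{A_k(-z)A_{k+1}(-z)}=\int_{x_k}^{x_{k+1}}\frac{dx}{\varphi(x,z)^2}.$$
Sum over $k$, using $J_0=h_w(z)$ and $J_N=0$. ∎

**Proof of Lemma 2** (a) Multiplying $w$ by a constant multiplies each $x_k$ by that constant and leaves $A_k$ unchanged. So assume $h_w(1)=1$. By (4), the interpolant in Lemma 1(c) solves (5) for the string of length $W$ with masses $m_i$ at $x_i$, $i<N$. By Lemma 1(c), this string has characteristic function $h_w=H_{\pi_w}$.

(b) Write $\varphi=\varphi_\pi$ and $\kappa=\kappa(\pi)$. The function $\varphi$ is convex and nondecreasing, with $\varphi(0)=1$ and $\int_0^\ell\varphi^{-2}=H_\pi(1)=1$. In particular $0<\kappa\le4$.

By convexity, $\varphi(x)\le1+x/\kappa$ on $[0,\kappa)$, so $1\ge\kappa/2$. Equality holds exactly when $\ell=2$ and $\varphi(x)=1+x/2$. This is the string with $H_\pi(z)=2/(1+z)$, that is, $\pi=\delta_1$.

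For the lower bound, suppose first that $\kappa=\ell$. Then $\varphi\ge1$ gives $\kappa\ge1$. Equality holds exactly when $\varphi=1$ on $[0,1)$, which corresponds to $\pi=\delta_\infty$.

If $\kappa<\ell$, let $g$ be the right derivative of $\varphi$ at $\kappa$. Convexity gives $\kappa\ge1/g$ and
$$\varphi(x)\ge\max\{1,\ 2+g(x-\kappa)\}.$$
Therefore $1\le(\kappa-1/g)+1/g=\kappa$. Equality holds exactly when the string has infinite length and a single mass $g$ at $c=1-1/g$. Then $H_\pi(z)=c+(1-c)/z$, which means $\pi=c\delta_\infty+(1-c)\delta_0$. Every $c\in[0,1)$ arises in this way.

(c) We have $H_{\pi_n}\to H_\pi$ pointwise, so the strings converge by Theorem A. Let $x'<\ell$ be a continuity point of $m$. Then $dm_n\to dm$ weakly on $[0,x']$. By (5) and Gronwall's inequality, the $\varphi_{\pi_n}$ are eventually uniformly bounded and uniformly Lipschitz there. Every limit point solves (5), whose solution is unique. This proves local uniform convergence on $[0,\ell)$. For $x>\ell$ we have $\varphi_{\pi_n}(x)\ge1+\int_0^xm_n(y)\,dy\to\infty$.

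Now $\varphi_\pi<2$ to the left of $\kappa(\pi)$, and by convexity $\varphi_\pi>2$ to the right of it. Hence $\kappa(\pi_n)\to\kappa(\pi)$.

(d) Every subsequence has a further subsequence along which, almost surely, $H_{\pi_n}(z)-H_{\pi_n'}(z)\to0$ for all rational $z>0$. The function $H_\pi$ determines $\pi$. So every limit point of $(\pi_n,\pi_n')$ in the compact space $\mathcal P^2$ lies on the diagonal, and (c) applies. ∎

**Proof of Lemma 3** (a) Suppose $\hat k=N$. Every atom $s$ satisfies $1+1/s\le\varphi_N\le2$, so $s\ge1$. Hence $\int f_N^2\,d\nu=\int s^{-1}dw\le W=T$.

Now let $k=\hat k<N$. Summing (4) gives
$$\frac{1-A_k}s=\sum_{i\le k}m_i(x_k-x_i)A_i .$$
The weights $v_km_i\varphi_i$, $i\le k$, add up to 1. Let $\bar x$ be the mean of the $x_i$ under these weights. At $s=-1$ the last display reads $\varphi_k-1=(x_k-\bar x)/v_k$. Consequently
$$T=\bar x+v_k,\qquad f_k=\sum_{i\le k}m_i(\bar x-v_k-x_i)A_i .$$
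A distribution on $[0,x_k]$ with mean $\bar x$ has variance at most $\bar x(x_k-\bar x)$. Using orthogonality and $\varphi_i\ge1$, we get
$$\int f_k^2\,d\nu\le\sum_{i\le k}m_i\varphi_i(x_i-\bar x+v_k)^2\le\frac{\bar x(x_k-\bar x)}{v_k}+v_k=\bar x(\varphi_k-1)+v_k\le T .$$

(b) Let $i\le\hat k$ and $|s|\le\rho$. Taking products over the zeros $\vartheta$ of $A_i$,
$$|A_i(s)|\le\prod(1+\rho/\vartheta)\le\prod(1+1/\vartheta)^\rho=\varphi_i^\rho\le2^\rho .$$
Since $v_k\sum_{i\le k}m_i\le1$ for $k<N$, also $|V_k(s)|\le2^\rho$. The bound for $f_k$ follows on the circle $|s|=\rho$, and then on the disc by the maximum principle.

(c) For $l<k<N$, orthogonality and $m_i\le m_i\varphi_i$ give
$$\int(V_l-V_k)^2d\nu\le\frac{(v_l-v_k)^2}{v_l}+v_k^2\Big(\frac1{v_k}-\frac1{v_l}\Big)=v_l-v_k. \tag{18}$$
The resulting bound also holds for $k=N$, since $\int V_l^2\,d\nu\le v_l$.

For $t\in[1,2]$, let $k(t)=\max\{k:\varphi_k\le t\}$, and let $x(t)=\int_1^tv_{k(t')}\,dt'$ be the abscissa at height $t$. Since $v_{k(t)}$ is nonincreasing and $x(2)=T$, for $t\ge3/2$ we have
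$$v_{k(t)}\le2T,\qquad T_{k(t)}=x(t)+(2-t)v_{k(t)}\le T+2T(2-t). \tag{19}$$

Define the polynomial $U_t=\int_1^tV_{k(t')}\,dt'$. By (4), $sU_t=1-A_k$ when $t=\varphi_k$. Between consecutive values $\varphi_k$ the map $t\mapsto U_t$ is affine, and after $\varphi_N$ it is constant. By (3), $\int(1-A_k)^2dw=x_k$. Convexity therefore gives $\int s^2U_t^2\,dw\le x(t)\le T$. Writing $\|\cdot\|_M$ for the norm of $L^2(\nu)$ restricted to $(M,\infty)$, we conclude that
$$\|U_t\|_M^2\le T/M\qquad(1\le t\le2). \tag{20}$$

Let $J=\lceil M^{1/5}\rceil+1$, and cut $[2-1/J,2]$ into $J$ intervals of length $J^{-2}$. By (19), on one of them, say $[t_1,t_2]$, the function $v_{k(t)}$ varies by at most $2T/J$. Take $k=k(t_1)$. Then $k\le\hat k$ and $T_k-T\le2T/J$.

The average of $V_{k(t)}$ over $[t_1,t_2]$ is $J^2(U_{t_2}-U_{t_1})$. By (18) and (20),
$$\|V_k\|_M\le\sqrt{2T/J}+2J^2\sqrt{T/M}\le C\sqrt T\,M^{-1/10}.$$
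Finally, $f_k=U_{\varphi_k}-\varphi_kV_k$ with $\varphi_k\le2$, so $\|f_k\|_M^2\le CTM^{-1/5}$. ∎
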